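\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title[Perfect simulation of finite determinantal point processes]{A Short Proof of a Perfect Simulation Theorem for Finite Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Decreusefond, Flint and Low showed that dominated coupling from the past stops almost surely and returns an exact sample of any determinantal point process whose kernel is Hermitian, of trace class and of norm less than $1$. We give a short proof that uses no invariance or ergodic theorem for Markov processes. If $\lambda$ is the rate of birth attempts, one attempt multiplies the $k$-th joint intensity by $1+k/\lambda$, and the wait for the next attempt divides it by the same factor.

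The same paper announces a coalescence time $O(\lambda\log\lambda)$. This bound is false in general: for every norm in $(1/2,1)$ there are stationary kernels on circles for which the time is exponential in $\lambda$. For norms at most $1/2$ we bound the mean time by $2\lambda+1$, provided that the Papangelou intensity is extended as a squared distance to configurations of zero density.
\end{abstract}

\maketitle

\section{Introduction}
Determinantal point processes (DPP) were introduced by Macchi \cite{Macchi} to describe fermions, and are now a standard model of repulsion \cite{Soshnikov}. They are usually sampled by the spectral algorithm of Hough et al.\ \cite{HKPV}. Another method is coupling from the past (CFTP), due to Propp and Wilson \cite{PW}, in the dominated form developed by Kendall and M{\o}ller \cite{KM}. Decreusefond, Flint and Low applied it to finite DPP on a Polish space, not necessarily compact. Their main theorem \cite[Theorem 3.1]{DFL} says that the algorithm stops and that its output has the right law.

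Their proof is a reduction to \cite[Theorem 2.1]{KM}. That theorem takes two facts as hypotheses: a certain birth and death process converges in law to the target, and the process dominating it reaches the empty configuration. The other accounts that we know, such as \cite[Section 3]{FFG} and \cite[Sections 2--3]{Huber}, also identify the law of the output through the continuous-time dynamics. One checks detailed balance, and the theory of spatial jump processes \cite{Preston} turns it into invariance or convergence.

The proof below does not need this theory. We observe the configuration only just before each birth attempt. Invariance then reduces to the identity
\[
\Big(1+\frac{k}{\lambda}\Big)\cdot\frac{\lambda}{\lambda+k}=1,
\]
and termination follows from Kolmogorov's zero--one law. No result of \cite{DFL}, \cite{KM} or \cite{Preston} is used.

Several ingredients are borrowed. The sandwiching argument is that of \cite{PW,KM}, and the space-time Poisson construction can be found in \cite{FFG}. The facts about DPP in Section~\ref{sec:pre} are classical \cite{Macchi,GY,HKPV}. Observing a system at its arrival times is a standard device in queueing theory \cite{Wolff}, and equilibrium of birth and death dynamics is studied through correlation functions, by means of the generator, in \cite{KO}. Our contribution to the proof is the one-step computation of Lemma~\ref{lem:step}.

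The abstract and Section 4 of \cite{DFL} also assert that the coalescence time is $O(\lambda\log\lambda)$, where $\lambda$ is the rate of birth attempts. We do not prove this assertion as stated, because it is false. Lavancier and Rubak \cite{LR} have remarked that the algorithm can be very slow, and we show that it can take exponential time whenever the norm of the kernel exceeds $1/2$. Up to norm $1/2$ we prove a stronger bound than the one asserted, for the version $c^*$ of the Papangelou intensity defined in \eqref{eq:c}. A similar threshold for the hard-core gas is studied in \cite{HMRX}.

Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:sim} proves the main theorem. The rest of the paper is not needed for that proof: Section~\ref{sec:time} gives upper bounds on the running time, and Section~\ref{sec:app} treats stationary models, including the counterexample.

\section{Preliminaries}\label{sec:pre}
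Let $\nu$ be a Radon measure on a Polish space $E$. A point process $X$ is a \emph{DPP with kernel} $K$ if its joint intensities are $\rho_k(x_1,\dots,x_k)=\det(K(x_i,x_j))_{i,j\le k}$. That is, for all $k\ge1$ and all measurable $f\ge0$,
\[
\EE\sum_{x_1,\dots,x_k\in X}^{\ne} f(x_1,\dots,x_k)=\int_{E^k} f\rho_k\,d\nu^{k},
\]
where the sum is over ordered $k$-tuples of distinct points. Let $\cK$ be the operator on $L^2(E,\nu)$ with kernel $K$.

\medskip
\noindent\textbf{Hypothesis (H).} $\cK$ is self-adjoint, nonnegative and of trace class, and $\|\cK\|<1$.
\medskip

We assume (H) throughout, and leave aside the trivial case $\cK=0$. Let $\mu_i$ be the positive eigenvalues of the \emph{interaction operator} $\cJ=\cK(I-\cK)^{-1}$, with orthonormal eigenfunctions $\varphi_i$. As in \cite{DFL}, kernels are given by their spectral expansions. After discarding a null subset of $E$, we can therefore write the kernel of $\cJ$ as
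\[
J(x,y)=\langle v(x),v(y)\rangle,\qquad v(x):=(\sqrt{\mu_i}\,\varphi_i(x))_i\in\ell^2 .
\]
Put
\[
\lambda:=\int_E J(x,x)\,d\nu(x)=\operatorname{Tr}\cJ .
\]
Hypothesis (H) is Hypothesis (H1) of \cite{DFL} together with $\lambda<\infty$. The latter condition is implicit there, and cannot be dropped (Remark~\ref{rem:finite}).

For a finite configuration $\xi$, write $J(\xi)=(J(x,y))_{x,y\in\xi}$, with $\det J(\emptyset)=1$. Macchi's formula states that the law of a DPP $X$ with kernel $K$ is unique, and is given by
\begin{equation}\label{eq:janossy}
\EE F(X)=\det(I-\cK)\sum_{n\ge0}\frac1{n!}\int_{E^n}F(\xi)\det J(\xi)\,d\nu^n,\qquad \xi=\{x_1,\dots,x_n\}.
\end{equation}
We recall the derivation, to show that it needs no compactness. The Fredholm determinant is multiplicative, and for bounded measurable $h$ it has the absolutely convergent expansion $\det(I+h\cK)=\sum_k\frac1{k!}\int h^{\otimes k}\det(K(x_i,x_j))\,d\nu^k$, and likewise for $\cJ$; see \cite[Chapter 3]{Simon}. For $-1\le h\le0$, expanding the product gives
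\[
\EE\prod_{x\in X}(1+h(x))=\det(I+h\cK)=\det(I+(1+h)\cJ)\det(I-\cK).
\]
This is \eqref{eq:janossy} for the functions $F(\xi)=\prod_{x\in\xi}(1+h(x))$, which determine the law.

Let $S_\xi$ be the span of the vectors $v(y)$, $y\in\xi$, and set
\begin{equation}\label{eq:c}
c^*(\xi,x):=\operatorname{dist}(v(x),S_\xi)^2,\qquad c(\xi,x):=c^*(\xi,x)\,\mathbf 1\{\det J(\xi)>0\}.
\end{equation}
A Gram determinant is a squared volume, so
\begin{equation}\label{eq:gram}
\det J(\xi\cup x)=c^*(\xi,x)\det J(\xi)=c(\xi,x)\det J(\xi).
\end{equation}
Thus $c$ is the Papangelou intensity used in \cite{DFL}, and $c^*$ differs from it only on configurations of zero density.

\begin{lemma}\label{lem:c}
The function $c(\xi,x)$ is nonincreasing in $\xi$, and $c(\emptyset,x)=J(x,x)$. If $X$ is a DPP with kernel $K$, then for all measurable $F\ge0$,
\begin{equation}\label{eq:gnz}
\EE\int_E c(X,x)F(X\cup x,x)\,d\nu(x)=\EE\sum_{x\in X}F(X,x).
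\end{equation}
The same statements hold for $c^*$.
\end{lemma}

\begin{proof}
When $\xi$ grows, $S_\xi$ grows, and a linearly dependent family stays dependent. This gives monotonicity. Also $c(\emptyset,x)=\|v(x)\|^2$. Now expand both sides of \eqref{eq:gnz} by \eqref{eq:janossy}. By \eqref{eq:gram} and symmetry, term $n$ on the left equals term $n+1$ on the right.
\end{proof}

\section{Simulation}\label{sec:sim}
\subsection{Dominated CFTP}
Take a Poisson process $\Pi$ on $\mathbb R\times E\times(0,\infty)\times(0,1)$ with intensity
\[
dt\otimes J(x,x)\,d\nu(x)\otimes e^{-\ell}d\ell\otimes dM .
\]
An atom $(t,x,\ell,M)$ represents a point with location $x$ and mark $M$, alive during $[t,t+\ell)$. Different atoms count as different points, even if their locations agree. The \emph{dominating process} $D_t$ consists of the points alive at time $t$. It has birth rate $J(x,x)\,d\nu(x)$, death rate $1$ and independent uniform marks. Since $\int_0^\infty e^{-s}ds=1$, each $D_t$ is a Poisson process with intensity $J(x,x)\,d\nu(x)$. So this is the marked process $(D,M)$ of \cite{DFL}. The map $t\mapsto-t-\ell$ preserves the intensity, so $D$ is reversible and can be generated backwards from time $0$.

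Say that a configuration $\xi$ \emph{accepts} a newborn point $x$ with mark $M$ if
\[
M\,J(x,x)\le c(\xi,x).
\]
For $n>0$, the lower and upper processes start from $L^n_{-n}=\emptyset$ and $U^n_{-n}=D_{-n}$. A point leaves them when it dies. A newborn joins $U^n$ if $L^n$ accepts it, and joins $L^n$ if $U^n$ accepts it. The algorithm returns $L^N_0$, where
\[
N:=\inf\{n\in\{\tfrac12,1,2,4,\dots\}: L^n_0=U^n_0\}.
\]
Once $L^n$ and $U^n$ are equal, they obey the same rule and remain equal.

A \emph{target chain} is a process $Y$ that loses its points when they die and gains the newborns that it accepts itself. If $L^n\subseteq Y\subseteq U^n$, then by monotonicity a newborn accepted by $U^n$ is accepted by $Y$, and one accepted by $Y$ is accepted by $L^n$. The inclusions therefore survive every birth and every death, and
\begin{equation}\label{eq:sandwich}
Y_{-n}\subseteq D_{-n}\quad\Longrightarrow\quad L^n_t\subseteq Y_t\subseteq U^n_t\quad\text{for all }t\ge-n .
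\end{equation}

\subsection{Exactness for determinantal point processes}
The following lemma describes a target chain from just before one birth to just before the next.

\begin{lemma}\label{lem:step}
Let $X$ be a DPP with kernel $K$. Perform two operations, using independent randomness.
\begin{enumerate}
\item Draw $x$ with law $J(x,x)\,d\nu(x)/\lambda$, and add it with probability $c(X,x)/J(x,x)$.
\item Draw an exponential time $W$ of rate $\lambda$, and given $W$ keep each point independently with probability $e^{-W}$.
\end{enumerate}
The result is again a DPP with kernel $K$.
\end{lemma}

\begin{proof}
Fix a measurable $f\ge0$ on $E^k$. Let $Z(\xi)$ be the sum of $f$ over the ordered $k$-tuples of distinct points of $\xi$, and let $Z(\xi,x)$ be the sum over those tuples that contain $x$. Then $\sum_{x\in\xi}Z(\xi,x)=kZ(\xi)$. By \eqref{eq:gnz}, the configuration $X^+$ produced by the first operation satisfies
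\[
\EE Z(X^+)=\EE Z(X)+\frac1\lambda\,\EE\int_E c(X,x)Z(X\cup x,x)\,d\nu(x)=\Big(1+\frac k\lambda\Big)\EE Z(X).
\]
Each $k$-tuple survives the second operation with probability $\EE e^{-kW}=\lambda/(\lambda+k)$. Hence the result has the same joint intensities as $X$.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.1]{DFL}}]\label{thm:main}
Under \textup{(H)}, the process $(D,M)$ is stationary in time, $N<\infty$ almost surely, and $L^N_0=U^N_0$ is a DPP with kernel $K$.
\end{theorem}

\begin{proof}
\emph{Stationarity.} The intensity of $\Pi$ is invariant under time shifts.

\emph{Termination.} Let $n$ range over $\frac12,1,2,4,\dots$. The event $\{D_{-n}=\emptyset\}$ has probability $e^{-\lambda}$ and depends only on the atoms born by time $-n$. So the event that it occurs for infinitely many $n$ has probability at least $e^{-\lambda}$, and is a tail event for the independent restrictions of $\Pi$ to the time intervals $(-2n,-n]$. By the zero--one law it has probability $1$. If $D_{-n}=\emptyset$, then $L^n=U^n$ from the start, and $N\le n$.

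\emph{Exactness.} Put $t_0=0$ and let $t_1>t_2>\cdots$ be the birth times before $0$. The gaps $t_{j-1}-t_j$ are independent exponentials of rate $\lambda$, and are independent of the locations, lifetimes and marks. Independently of $\Pi$, take a DPP $X$ with kernel $K$, give its points independent exponential lifetimes of rate $1$, and let $R<\infty$ be the longest one ($R=0$ if $X=\emptyset$). Let $Y^m$ be the target chain that equals $X$ just before $t_m$, with these lifetimes counted from $t_m$. Lifetimes are memoryless, so $Y^m_0$ arises from $X$ by $m$ independent applications of the two operations of Lemma~\ref{lem:step}. Hence $Y^m_0$ has the law of $X$, for every $m$.

Almost surely, $t_m+R<-N$ for all large $m$. For such $m$ the points of $X$ are dead by time $-N$, so $Y^m_{-N}\subseteq D_{-N}$, and \eqref{eq:sandwich} gives $Y^m_0=L^N_0$. Thus $\PP(Y_0^m\ne L_0^N)\to0$, and $L^N_0$ has the law of $X$.
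\end{proof}

\begin{remark}\label{rem:finite}
The proof uses $c$ only through Lemma~\ref{lem:c}, so the theorem also holds when the algorithm is run with $c^*$. If $\lambda$ were infinite, infinitely many points of $D_{-n}$ would survive until time $0$. They would lie in $U^n_0\setminus L^n_0$, and coalescence would be impossible.
\end{remark}

\section{Running time}\label{sec:time}
Start the lower and upper processes from $L_0=\emptyset$ and $U_0=D_0$, and run them forwards. The \emph{coalescence time} $\tau$ is the first time at which they agree. By stationarity, $\PP(\tau>n)=\PP(L^n_0\ne U^n_0)$. Summing over $n=\frac12,1,2,\dots$, we obtain
\[
\EE N=\tfrac12+\sum_n n\,\PP(N>n)\le\tfrac12+\sum_n n\,\PP(\tau>n)\le\tfrac12+2\,\EE\tau .
\]
It is therefore enough to bound $\EE\tau$. The relevant parameter is
\[
\theta:=\|\cJ\|=\frac{\|\cK\|}{1-\|\cK\|},
\]
which is at most $1$ exactly when $\|\cK\|\le1/2$. We follow the size of $U\setminus L$, as Huber does for the Strauss process \cite[Theorem 4.1]{Huber}. The next lemma takes the place of a finite interaction range.

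\begin{lemma}\label{lem:trace}
If $\xi\subseteq\eta$, then $\int_E\big(c^*(\xi,x)-c^*(\eta,x)\big)\,d\nu(x)\le\theta\,|\eta\setminus\xi|$.
\end{lemma}

\begin{proof}
The orthogonal complement of $S_\xi$ in $S_\eta$ has an orthonormal basis with at most $|\eta\setminus\xi|$ elements. By Pythagoras' theorem, the integrand is the sum of $|\langle v(x),e\rangle|^2$ over the vectors $e=(e_i)$ of this basis. Each term has integral $\sum_i\mu_i|e_i|^2\le\theta$.
\end{proof}

\begin{theorem}\label{thm:time}
Assume \textup{(H)}, and run the algorithm with $c^*$.
\begin{enumerate}
\item If $\theta<1$, then $\PP(\tau>t)\le\lambda e^{-(1-\theta)t}$ for all $t\ge0$, and
\[
\EE\tau\le\frac{1+\log^+\lambda}{1-\theta}.
\]
\item If $\theta\le1$, then $\EE\tau\le2\lambda+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The process $g_t=|U_t\setminus L_t|$ decreases by one at rate $g_t$. It increases by one at rate
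\[
b_t=\int_E\big(c^*(L_t,x)-c^*(U_t,x)\big)\,d\nu(x)\le\min(\theta g_t,\lambda).
\]
Both rates have mean at most $\lambda$, since $g_t\le|D_t|$. For a bounded sequence $(a_j)_{j\ge0}$ and $\Phi(g)=a_1+\dots+a_g$, compensating the jumps therefore gives
\begin{equation}\label{eq:drift}
\EE\Phi(g_t)=\EE\Phi(g_0)+\int_0^t\EE\big[b_s\,a_{g_s+1}-g_s\,a_{g_s}\big]\,ds .
\end{equation}

(1) Take $a_j=1$. Then $\frac{d}{dt}\EE g_t\le-(1-\theta)\EE g_t$ almost everywhere, so $\PP(\tau>t)\le\EE g_t\le\lambda e^{-(1-\theta)t}$. Integrating the minimum of this bound and $1$ gives the bound on $\EE\tau$.

(2) Take $m=\lceil\lambda\rceil$ and $a_j=1+\sum_{j\le i\le m}1/i$ for $j\ge1$, so that $0\le\Phi(g)\le g+m$. The bracket in \eqref{eq:drift} vanishes when $g_s=0$. When $1\le g_s\le m$ it is at most $g_s(a_{g_s+1}-a_{g_s})=-1$. When $g_s>m$ it is at most $\lambda-g_s\le-1$. Hence $\EE\min(\tau,t)\le\EE\Phi(g_0)\le\lambda+m$ for all $t$.
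\end{proof}

No polynomial bound in $\lambda$ holds for all kernels with a given $\theta>1$, as Section~\ref{sec:app} shows. One can still obtain short coalescence times by sampling in stages. We use the fact that a DPP conditioned on a thinning of itself is again a DPP. A general form of this fact is due to Claeys and Glesner \cite{CG}; the case we need is checked below.

\begin{proposition}\label{prop:stages}
Assume \textup{(H)}, and let $s\ge0$ be the least integer with $(2/3)^s\theta\le1/2$. A DPP with kernel $K$ can be obtained as the union of the outputs of at most $s+1$ runs of the algorithm with $c^*$, applied to kernels computed from the earlier outputs. The sum of the mean coalescence times is at most $2(s+1)(1+\log^+\lambda)$, which is $O(\log^2\lambda)$ as $\lambda\to\infty$. The cost of computing the kernels is not counted.
\end{proposition}

\begin{proof}
If $\theta\le1/2$, make a single run. Otherwise colour each point of the DPP independently, red with probability $1/3$ and blue with probability $2/3$. The red points have joint intensities $3^{-k}\rho_k$, so they form a DPP with kernel $K/3$. Its interaction operator has eigenvalues $\mu_i/(3+2\mu_i)\le\min(1/2,\mu_i)$. Sample it by one run.

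By \eqref{eq:janossy}, given the red configuration $\xi$, the blue configuration $\eta$ has density proportional to
\[
(2/3)^{|\eta|}\det J(\xi\cup\eta)=\det J(\xi)\det J'(\eta),\qquad J'(x,y):=\tfrac23\langle Qv(x),Qv(y)\rangle ,
\]
where $Q$ is the orthogonal projection onto $S_\xi^\perp$. (Expanding $Qv$ in an eigenbasis of $\int Qv\,(Qv)^*d\nu$ shows that $J'$ equals its spectral expansion outside a null subset of $E$.) By \eqref{eq:janossy} again, the blue points form a DPP with interaction operator $\cJ'$. Since $\frac23J-J'$ is also a Gram kernel, $0\le\cJ'\le\frac23\cJ$.

Repeat the procedure with $\cJ'$. After at most $s$ colourings the norm is at most $1/2$, and one last run finishes. Every run involves an interaction operator of norm at most $1/2$ and trace at most $\lambda$, so Theorem~\ref{thm:time}(1) gives the bound. Finally, $s=O(\log\lambda)$ because $\theta\le\lambda$.
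\end{proof}

\section{Application to stationary models}\label{sec:app}
In \cite[Section 5]{DFL}, the Gaussian, Mat\'ern and Cauchy kernels with scale $\alpha$ are approximated by Fourier series on the unit torus. Before truncation, all the coefficients are positive, and the largest is $(\alpha/\alpha_{\max})^2$, where $\alpha_{\max}$ is the largest admissible scale. Positivity makes the vectors $v(x)$ at distinct points of the torus linearly independent, so almost surely $c=c^*$ throughout the run. For the value $\alpha=\alpha_{\max}/2$ used there, $\theta=1/3$, and Theorem~\ref{thm:time} gives $\EE\tau\le\frac32(1+\log^+\lambda)$. This agrees with the short times observed in those experiments.

For stationary models with $J(x,x)=H$, the bound asserted in \cite{DFL} reads $O(H|E|\log(H|E|))$. It fails for the following periodic sine kernels, in which $H$ is fixed and $|E|\to\infty$.

\begin{proposition}\label{prop:slow}
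Fix $\theta>1$ and put $\gamma=\theta-1-\log\theta>0$. For an integer $r\ge1$, let $E=\mathbb R/r\mathbb Z$ with Lebesgue measure, and let
\[
K(x,y)=\frac{\theta}{1+\theta}\cdot\frac1r\sum_{j=0}^{r-1}e^{2\pi\mathrm{i}j(x-y)/r}.
\]
Then \textup{(H)} holds, $J(x,x)=\|\cJ\|=\theta$ and $\lambda=\theta r$. Whether the algorithm is run with $c$ or with $c^*$, for all $t>0$,
\[
\max\{\PP(N\le t),\ \PP(\tau\le t)\}\le(1+\lambda t)\,e^{-\gamma r}.
\]
In particular, $N$ and $\tau$ exceed $e^{\gamma\lambda/(2\theta)}$ with probability tending to $1$ as $r\to\infty$.
\end{proposition}

\begin{proof}
The operator $\cK$ is $\theta/(1+\theta)$ times a projection of rank $r$, and $\cJ$ is $\theta$ times the same projection. So $v(x)=\sqrt{\theta/r}\,(e^{2\pi\mathrm{i}jx/r})_{0\le j<r}\in\mathbb C^r$. By Vandermonde's determinant, the vectors at any $r$ distinct points span $\mathbb C^r$. A configuration with at least $r$ distinct points therefore accepts no newborn, whereas $\emptyset$ accepts every newborn. The points of $D$ almost surely have distinct locations. Hence the relation $(L,U)=(\emptyset,D)$ is preserved by every death, and by every birth that finds at least $r$ points alive.

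Suppose that $|D_0|\ge r$ and that every birth in $(-t,0]$ finds at least $r$ points alive. Then $L^n_0=\emptyset\ne U^n_0$ for all real $n\in(0,t]$. Since $\PP(\tau\le t)=\PP(L^t_0=U^t_0)$, it remains to bound the probability that this supposition fails.

Put $p=\PP(|D_0|<r)$. Births occur at rate $\lambda$ independently of the past, so the mean number of births in $(-t,0]$ that find fewer than $r$ points alive is $\lambda tp$. The probability of failure is thus at most $(1+\lambda t)p$. As $|D_0|$ is Poisson with mean $\theta r$,
\[
p\le\theta^r\,\EE\,\theta^{-|D_0|}=\theta^re^{r(1-\theta)}=e^{-\gamma r}.\qedhere
\]
\end{proof}

\begin{remark}
The argument in \cite[Section 4]{DFL} applies to $U\setminus L$ an estimate for the emptying time of an $M/M/\infty$ queue. That estimate concerns a queue whose initial size tends to infinity while its arrival rate stays fixed. In the example above, the arrival rate grows in proportion to the initial size, and the estimate does not apply.
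\end{remark}

\end{document}
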